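# Optimal depth of multi-rate reconstruction with an order-$q$ oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries a deterministic method needs to find an $\epsilon$-approximate stationary point of a possibly nonconvex function $f:\mathbb R^n\to\mathbb R$. The oracle returns derivatives through order $q$, and several derivatives of $f$ are Lipschitz continuous with prescribed constants. Each Taylor tensor reconstructed by finite differences improves the dependence on $\epsilon$ and worsens the dependence on $n$. We determine how many tensors are worth reconstructing. For $q\ge3$ and arbitrary Lipschitz constants, we obtain the minimax complexity up to a factor $n^{o(1)}$ whenever it is polynomial in $n$. If all constants equal one and $\epsilon=n^{-\beta}$, it is optimal to reconstruct $k$ tensors when $kq+k(k-1)/2\le\beta\le(k+1)q+k(k+1)/2$. The complexity is then $n^{k(k+1)/(2s)+o(1)}\epsilon^{-(s+1)/s}$ with $s=q+k$, and smoothness beyond order $s$ does not reduce it. The same formula holds for $q=1,2$ at sufficiently high accuracy and smoothness.

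## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, bounded below and possibly nonconvex. Given $\epsilon>0$, we seek a point with $\|\nabla f(x)\|\le\epsilon$, using an oracle for the derivatives of $f$ through order $q$.

If $\nabla^sf$ is Lipschitz continuous and $q=s$, regularized Taylor methods need $\mathcal O(\epsilon^{-(s+1)/s})$ queries [4], which is optimal in high dimension [6]. If $q<s$, finite differences preserve this exponent at the price of a dimension factor. Doikov and Grapiglia [7] obtain the factor $n^{1/s}$ for one missing tensor. Kabgani [10] obtains $n^{3/s}$ for two missing tensors by refreshing them at different rates. For gradient queries, Zhou, Sugiyama and Suzuki [15] obtain $n^{s-2+1/s}$.

Each of these bounds uses one Lipschitz condition. A smooth function usually satisfies many, so the methods of [4], [7] and [10] may all apply with the same oracle. This raises a question: *how many tensors should be reconstructed, and can a method that combines all the Lipschitz conditions beat the best such choice?*

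At low orders it can. Lipschitz first and third derivatives give the dimension-free gradient complexity $\widetilde{\mathcal O}(\epsilon^{-5/3})$ [5], whose exponent is sharp [14]. Lipschitz second and third derivatives give the dimension-free Hessian complexity $\widetilde{\mathcal O}(\epsilon^{-4/3})$ [9]. We show that, from $q=3$ on, the conditions interact only through classical interpolation between derivative norms.

The required lower bound must hold for query counts far above $n$, and its instances must satisfy all the derivative bounds at once. The closest earlier result is that of Wu et al. [13]. For gradient queries and a Lipschitz Hessian, they prove a randomized lower bound $\Omega(n^{1/3}\epsilon^{-3/2})$, which matches the rate of [1] up to logarithms. Their function class constrains a single derivative.

### 1.1 Contributions

Let $\Delta$ bound the initial gap, and let $(\bar L_s)$ be the log-convex minorant of the Lipschitz constants $L_1,\dots,L_p$. Set

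$$
k_s:=\max\{s-q,0\},\qquad \tau_s:=\bar L_s^{1/s}\Delta\,\epsilon^{-(s+1)/s},\qquad U:=\min_{1\le s\le p}\Big\{n^{k_s}+n^{k_s(k_s+1)/(2s)}\tau_s\Big\}.\tag{1.1}
$$

(i) **Hard instances with all derivatives controlled.** We construct instances on which an order-$q$ method needs almost one query per unit of decrease, and whose derivative norms lie below an explicit geometric sequence.

(ii) **Complexity for arbitrary Lipschitz constants.** A direct extension of the schedule of [10] uses $\mathcal O_p(U)$ queries. For $q\ge3$, every deterministic method needs $n^{-o(1)}U$ queries, provided that all $\tau_s\ge1$ and $U$ is polynomial in $n$.

(iii) **The optimal number of tensors.** For unit constants we locate all the transitions. For example, if $q=3$, $p\ge7$ and $\epsilon=n^{-\beta}$, the first four regimes are as follows.

| Range of $\beta$ | Tensors reconstructed | Complexity, up to $n^{o(1)}$ |
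|---|---|---|
| $(0,3]$ | 0 | $\epsilon^{-4/3}$ |
| $[3,7]$ | 1 | $n^{1/4}\epsilon^{-5/4}$ |
| $[7,12]$ | 2 | $n^{3/5}\epsilon^{-6/5}$ |
| $[12,18]$ | 3 | $n\,\epsilon^{-7/6}$ |

Several ingredients have precedents. Resisting oracles go back to [12], and smooth radial truncation is used in [6]. Hierarchies of checkpoints appear in reversible computation [3] and, for stationarity lower bounds, in [13]. Circuits are encoded by squared gate residuals in [8].

### 1.2 Organization

Section 2 fixes the model and Section 3 proves the upper bound. Section 4 constructs a function whose stationary points identify the end of a hidden list. Section 5 realizes it as an unconstrained smooth function and hides the list from the oracle. Section 6 derives the complexity, and Section 7 concludes. The appendices contain the choice of constants and two technical proofs.

## 2 Preliminaries and notation

Vectors carry the Euclidean norm and multilinear forms the operator norm.

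**Assumption 1 (Standing assumptions).** Let $L_1,\dots,L_p\in(0,\infty]$ with $L_p<\infty$. The function $f\in C^p(\mathbb R^n)$ satisfies $f(0)-\inf f\le\Delta$, and $\nabla^sf$ is $L_s$-Lipschitz continuous whenever $L_s<\infty$.

**Definition 2 (Order-$q$ oracle).** Let $q\ge1$. A query at $x$ returns $f(x),\nabla f(x),\dots,\nabla^{\min\{q,p\}}f(x)$ exactly. We write $\mathcal N_q$ for the least number of queries within which some deterministic method queries a point with $\|\nabla f(x)\|\le\epsilon$, for every $f$ satisfying Assumption 1.

The method knows $n,\epsilon,\Delta$ and all $L_s$, and its arithmetic is not counted. The minorant in (1.1) is

$$
\bar L_s:=\min\Big\{L_s,\ \min_{a<s<c}L_a^{(c-s)/(c-a)}L_c^{(s-a)/(c-a)}\Big\}.
$$

**Lemma 3 (Interpolation).** Under Assumption 1, $\nabla^sf$ is $2\bar L_s$-Lipschitz continuous whenever $\bar L_s<\infty$.

*Proof.* Kolmogorov's inequality [11] states that $\|g^{(i)}\|_\infty\le\frac\pi2\|g\|_\infty^{1-i/l}\|g^{(l)}\|_\infty^{i/l}$ on $\mathbb R$ for $0<i<l$. Apply it to $g(t)=\nabla^{a+1}f(x+tu)[u]^{a+1}$ with $\|u\|=1$, $i=s-a$ and $l=c-a$. The claim follows because the norm of a symmetric form is attained on the diagonal [2]. ∎

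Replacing $f(x)$ by $af(x/b)$ rescales $\Delta$ and $\epsilon$ independently and preserves every $\tau_s$. We may therefore normalize $\Delta$ and $\epsilon$ freely.

## 3 Multi-rate reconstruction of several tensors

Fix $s$ with $L:=2\bar L_s<\infty$, and put $k:=k_s$. If $s<q$, discard the extra derivatives, so that $s=q+k$.

**Lemma 4 (Reconstruction).** Let $0\le j\le k$ and $\eta>0$. At most $(kn+1)^j$ queries give the derivatives at $x$ exactly through order $q$, and with error at most $\eta$ through order $q+j$.

*Proof.* Query $x+hz$ for all $z\in\{0,\dots,k\}^n$ with at most $j$ nonzero entries. A partial derivative of $\nabla^qf$ of order $i\le j$ involves at most $j$ coordinates. Approximate it by differentiating the tensor-product interpolant in those coordinates. This rule is exact for polynomials of degree $k$, so its error is $\mathcal O_{n,s}(Lh^{k+1-i})$. Symmetrize and take $h$ small. ∎

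Define $r$ by $8Lr^sn^{k(k+1)/2}=\epsilon$. The method starts from $x_0=0$ and maintains a polynomial of degree at most $s$, initially $P_{-1}=0$. Iteration $t$ has three steps.

1. Let $j\le k$ be the largest integer such that $n^j$ divides $t$. Obtain $P_t$ from $P_{t-1}$ by replacing its derivatives at $x_t$ of order at most $q+j$ with those of Lemma 4.
2. Let $x_{t+1}$ minimize $P_t(x)+\frac34\epsilon\|x-x_t\|$ subject to $\|x-x_t\|\le r$.
3. If $\|x_{t+1}-x_t\|<r$, query $x_{t+1}$ and stop.

For $k=2$, the periods $n$ and $n^2$ are those of [10] up to constants.

**Proposition 5 (Upper bound).** $\mathcal N_q=\mathcal O_p(U)$.

*Proof.* For $i\le s$, let $E_i$ be the supremum of $\|\nabla^i(f-P_t)(x)\|$ over all $t$ and $\|x-x_t\|\le r$. Set $E_{s+1}:=L$. For $i\le q$, exactness at $x_t$ gives $E_i\le rE_{i+1}$.

For $i=q+j$, the function $\nabla^iP_t$ has not changed since the last multiple $t'\le t$ of $n^j$. Integrating along the path $x_{t'},\dots,x_t,x$ gives $E_i\le\eta+n^jrE_{i+1}$. Hence $E_1\le\epsilon/4$ for small $\eta$.

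If the method stops, then $\|\nabla P_t(x_{t+1})\|\le3\epsilon/4$, so $\|\nabla f(x_{t+1})\|\le\epsilon$. Otherwise $f$ decreases by at least $\epsilon r/2$. There are thus at most $I:=1+2\Delta/(\epsilon r)$ iterations, and at most $1+\sum_{j=0}^k(kn+1)^j(1+I/n^j)$ queries. Minimizing over $s$ proves the claim. ∎

## 4 A checkpoint function

The lower bound hides a long list of addresses in tensors. Each address stores a hint to the next one. Digit $j$ of the address changes only once in $B^j$ steps, so it can be represented at a large spatial scale. These large scales make the high derivatives small.

### 4.1 Addresses and tables

Fix integers $K\ge0$, $e\ge19$, $d\ge0$ and $1\le J\le(K+1)e-18$. Let $D$ be a power of two, sufficiently large in terms of these integers and $p,q$. From now on, the letter $C$ and the constants in $\mathcal O(\cdot)$ depend only on $p,q,K$. Put

$$
N:=D^e,\qquad \rho:=D^d,\qquad W:=N^{q-1}D^{18}.
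$$

An *address* is a word $c\in\{\pm1\}^\nu$ made of digits of $\log_2D$ bits, indexed by $(1-q)e-18\le j<J$. Thus $\nu$ is a fixed multiple of $\log_2D$.

- The digits with $j<0$ form the *password*, which has $W$ possible values.
- The digits with $j\ge d$ form the *block*.
- The digits with $j<d$ are grouped into *slots*. Slot $i$, for $1-q\le i\le K$, contains those with $ie-18\le j<(i+1)e-18$. Empty slots are dropped, and every slot has at most $N$ values.

Let $B:=\lfloor D/\nu^3\rfloor$ and $T:=B^J$. View $0,\dots,T-1$ as the leaves of a $B$-ary tree, in which node $v$ of height $j$ contains the leaves $vB^j,\dots,(v+1)B^j-1$.

Addresses $c_0,\dots,c_{T-1}$ are *admissible* if $c_0=(1,\dots,1)$ and, for $0\le j<J$, digit $j$ of $c_t$ depends only on the height-$j$ node containing $t$ and differs between siblings. Two leaves then lie in the same height-$j$ node exactly when their addresses share all digits of index at least $j$.

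Choose a smooth nondecreasing $\theta:\mathbb R\to[0,1+1/\nu]$ that vanishes on $(-\infty,0]$ and is constant on $[2,\infty)$. We require $\theta(u)\le(1+u)/2$ on $[-1,1]$, with equality on $[1/2,1]$. Its restriction to $[-1,1]$ is independent of $D$, and $\theta^{(i)}=\mathcal O(\nu^i)$ for $i\le p+1$.

Let $\theta_i:=\theta$ for block bits and $\theta_i(u):=(1+u)/2$ for the other bits. For $a\in[-1,1]^\nu$, define

$$
\pi_c(a):=\prod_{i=1}^\nu\theta_i(c_ia_i)^2.
$$

On addresses, $\pi_c$ is the indicator of $c$. The product form gives

$$
\sum_c|\partial^\alpha\pi_c|\le C\quad(|\alpha|\le2),\qquad 0\le c_i\partial_i\pi_c\le C\sqrt{\pi_c},\qquad c_i\partial_i\pi_c\ge\pi_c\ \text{ if }\pi_c\ge\tfrac9{16}.\tag{4.1}
$$

For the last inequality, note that every $\theta_i(c_ia_i)\ge3/4$, so that every $c_ia_i\ge1/2$.

A *table* $H$ assigns a vector $H_c\in\mathbb R^N$ to each address. Its *lookup* is

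$$
H\langle a,z\rangle:=\sum_c\pi_c(a)\langle H_c,z\rangle .
$$

For each block value $\iota$, the entries with that block define a multilinear form $H_\iota$, with one argument per slot and a last argument in $\mathbb R^N$.

### 4.2 Registers and stationary points

Layer $j\in\{1,\dots,J\}$ has registers $r=(j,b)$, $1\le b\le B$. Layer $0$ has the single register $(0,B)$. Every register has a switch $\zeta_r\in[0,1]$ and a vector $z_r$ in the unit ball of $\mathbb R^N$. For $j\ge1$, it also has a scalar $m_{r,i}\in[-1,1]$ for each bit $i$ of the digits below $j$. These are the *inputs*, collected in $y$.

Pointers are defined from the top. Set $a^{(J)}:=c_0$. For $r$ in layer $j\ge1$, obtain $a_r$ from $a^{(j)}$ by overwriting the digits below $j$ with $m_r$. To obtain $a^{(j-1)}$, start from $a=a^{(j)}$ and perform

$$
a\leftarrow(1-\zeta_{j,b})a+\zeta_{j,b}\,a_{j,b},\qquad b=1,\dots,B-1.\tag{4.2}
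$$

These updates change only digits below $j$. Finally, set $a_{0,B}:=a^{(0)}$.

For a node $v$ of height $j$, the *target* of $r=(j,b)$ is the leaf

$$
t(r,v):=\begin{cases}vB^j+bB^{j-1},&b<B,\\ (v+1)B^j-1,&b=B.\end{cases}
$$

Given admissible addresses and unit vectors $\omega_t\in\mathbb R^N$, an *ideal table* has the form $H^*=\sum_t\sigma_t\,e_{c_t}\otimes\omega_t$. That is, it holds $\sigma_t\omega_t$ at $c_t$ and zero elsewhere. We use two kinds, in which all unlisted coefficients are zero.

- The lock table of $r$ has $\sigma_t=1$ at each target $t=t(r,v)$.
- The hint table of $r=(j,b)$, $j\ge1$, and bit $i$ has $\sigma_t=(c_{t(r,v)})_i$ at each leaf $t=vB^j+bB^{j-1}-1$.

In both cases $\sigma_t$ is determined by $c_0,\dots,c_{t+1}$. The actual tables $H^r$ and $H^{r,i}$ will approximate the ideal ones, in the sense that

$$
\|H_c-H_c^*\|\le D^{-7}\ \text{ for all }c,\qquad \|H_\iota\|\le2\nu^2\ \text{ for all }\iota.\tag{4.3}
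$$

The gain is a sum of *locks* and *hints*:

$$
G(y):=\sum_{r=(j,b)}D^j\Big[(1+\zeta_r)H^r\langle a_r,z_r\rangle-\tfrac45\zeta_r\Big]+\sum_{\substack{r=(j,b)\\ j\ge1}}\sum_iD^{j-2}\zeta_{j-1,B}\,m_{r,i}\,H^{r,i}\langle a_{j-1,B},z_{j-1,B}\rangle .
$$

**Lemma 6 (Stationary points reach the last leaf).** Assume (4.3). Suppose that $y$ is feasible and $G'(y)[\dot y]\le D^{j-15}$ whenever $\dot y$ changes a single input of layer $j$ and $y+\dot y$ is feasible. Then $\operatorname{sign}m_{J,B}=c_{T-1}$.

*Proof.* Every pointer bit is affine in each scalar input and lies in $[-1,1]$. By (4.1), a lookup in a table with $\max_c\|H_c\|\le\eta$ therefore has first partial derivatives $\mathcal O(\nu\eta)$ and second partial derivatives $\mathcal O(\nu^2\eta)$ in the inputs. An input of layer $j$ enters only the locks of layers at most $j$ and the hints for layers at most $j+1$. There are $\mathcal O(D/\nu)$ terms and inputs in total.

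Round every scalar input within $D^{-9}$ of an endpoint to that endpoint, and replace the tables by the ideal ones. This changes the partial derivatives in layer $j$ by $\mathcal O(D^{j-6})$. A scalar that can still move in a given direction had room at least $D^{-9}$ before rounding. Hence the ideal gain $G^*$ has the following property at the rounded point.

> **(S)** In layer $j$, the derivative of $G^*$ is at most $D^{j-5}$ along every feasible unit direction of a scalar input, and along every move $z'-z_r$ with $\|z'\|\le1$.

*Downward pass.* We claim that $a^{(j)}=c_{v_jB^j}$ for some node $v_j$ of height $j$. This holds for $j=J$. Assume it for $j$, and take $r=(j,b)$ and $t=t(r,v_j)$.

Every other target of $r$ differs from $a_r$ in a digit of index at least $j$. Thus, as a function of the inputs of $r$, its lock equals

$$
D^j\big[(1+\zeta_r)\,\pi\kappa-\tfrac45\zeta_r\big],\qquad \pi:=\pi_{c_t}(a_r),\quad\kappa:=\langle\omega_t,z_r\rangle .
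$$

The other terms contribute $\mathcal O(B\nu^2D^{j-1})=\mathcal O(D^j/\nu)$ to the derivatives in these inputs. So the bracket has derivative at most $0.01$ along every move in (S). Call $r$ *set* if $a_r=c_t$, $\kappa\ge0.99$ and $\zeta_r=1$.

(a) If $a_r=c_t$, then $r$ is set. Indeed, $\pi=1$, and the move $\omega_t-z_r$ gives $\kappa\ge0.99$. The derivative in $\zeta_r$ is then at least $0.19$, which forces $\zeta_r=1$.

(b) If $\zeta_r>0$, then $r$ is set. Decreasing $\zeta_r$ is feasible, so $\pi\kappa\ge0.79$. By (4.1), moving any $m_{r,i}$ toward $(c_t)_i$ would have derivative at least $0.79$. Hence $a_r=c_t$, and (a) applies.

For $j\ge1$, let $b_j$ be the largest $b<B$ with $\zeta_{j,b}=1$, or $0$ if there is none. By (b) and (4.2), the claim holds for $j-1$ with $v_{j-1}=v_jB+b_j$.

*Upward pass.* Register $(0,B)$ is set by (a). Suppose that $(j-1,B)$ is set, so that it holds the address of leaf $v_jB^j+(b_j+1)B^{j-1}-1$. Let $r=(j,b_j+1)$ and $t=t(r,v_j)$, and suppose that $\zeta_r=0$.

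Then $z_r$ affects only the lock of $r$, and $m_{r,i}$ affects only this lock and its own hint. When $m_{r,i}$ moves toward $(c_t)_i$, the hint has derivative at least $0.99D^{j-2}$. The lock has nonnegative derivative if $\kappa\ge0$. If $\kappa<0$, then (S) for the move $\omega_t-z_r$ gives $\pi\le D^{-5}$, so by (4.1) the lock has derivative at least $-CD^{j-5/2}$.

In both cases the total exceeds $D^{j-5}$. Thus $a_r=c_t$, and (a) contradicts $\zeta_r=0$. By (b), $r$ is set, and the maximality of $b_j$ gives $r=(j,B)$.

By induction $(J,B)$ is set. Rounding preserves the signs of $m_{J,B}$, which proves the lemma. ∎

## 5 Smooth realization and the resisting oracle

### 5.1 An unconstrained function with controlled derivatives

The gain has high degree and is defined on a bounded set. We remove both features using quartic polynomials, which have no derivatives beyond order four until they are truncated at radius $\rho$.

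Store each switch as $2\zeta_r-1$, so that every input ranges over a unit ball. Give the inputs of layer $j$ the *level* $j$. Introduce a further variable, called a *gate*, for each of the following quantities.

1. Each bit of a digit below $j$ produced by an update (4.2) in layer $j$. Its level is $j$.
2. For a register $r$ in layer $j$ and a slot $i$: the pair $\big((1+a)^2/4,(1-a)^2/4\big)$ for each bit $a$ of $a_r$ in that slot, and the successive tensor products of these pairs. Their level is $\max\{j,ie-18\}$. The last product is the *slot vector*.
3. For a register $r$ in layer $j$: the vector $(1+\zeta_r)z_r/2$, of level $j$, and, if $j\ge1$, the products $\zeta_{j-1,B}m_{r,i}$ and $(\zeta_{j-1,B}m_{r,i})z_{j-1,B}$, of level $j-1$.

Write $\lambda(v)$ for the level of a variable $v$, and $g=Q_g$ for the equation defining a gate $g$ from earlier variables. Each $Q_g$ has degree at most two and at most three arguments. It maps unit balls into the unit ball and is $1$-Lipschitz there in each argument.

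In layer $j$, a bit of digit $j'$ of $a_r$ has level at least $\max\{j,j'+1\}$. So no gate has a higher level than any of its arguments. There are $\mathcal O(D/\nu)$ variables, each of dimension at most $N$. Between two variables there are at most $\nu$ directed paths, because a path is determined by the address bit it uses.

Let $\widehat G$ be $G$ with each lookup and its scalar factor rewritten as a constant weight times

$$
\sum_\iota\prod_l\theta(\iota_lu_l)^2\;H_\iota[\text{slot vectors},z'].\tag{5.1}
$$

Here $u$ lists the block bits and $z'$ is the corresponding vector gate of type 3. Assign the term to the layer $j$ that supplies its address. Its weight is at most $2D^j$, all its variables have level at least $j$, $z'$ has level $j$, and the block bits have level above $d$.

Let $\mu=D^{C_0}$, with $C_0$ as in Appendix A, and set

$$
\Psi:=-\widehat G+\mu\sum_gD^{\lambda(g)}\|g-Q_g\|^2 .
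$$

Define

$$
M_0:=\max\Big\{\rho^4,\ \rho^{q+1}\prod_{i=1}^K\max\{1,\rho/D^{ie-18}\}\Big\},
$$

$$
R_\lambda:=\max\{1,\rho/D^\lambda\},\qquad S_\lambda:=D^\lambda R_\lambda\ge\rho,\qquad \Gamma_\lambda:=\frac{\mu^8M_0}{\rho R_\lambda^3}\ge\mu^8 .
$$

To enforce $\|v\|\le1$, attach to each variable $v$ auxiliary scalars $w_1,\dots,w_h$ of the same level, where $2^h=\mu^4$. With $w_0:=\|v\|$ and $w_{h+1}:=0$, put

$$
\mathcal B_v:=\sum_{i=1}^{h+1}(w_i-w_{i-1}^2)^2,\qquad F:=\Psi+\sum_vD^{\lambda(v)}\Gamma_{\lambda(v)}\mathcal B_v .
$$

Finally, fix smooth nondecreasing functions $\chi,\phi$ on $[0,\infty)$. We require that $\chi(t)=t$ on $[0,4]$, that $\chi=5$ for large $t$, that $\phi=0$ on $[0,3]$, and that $\phi'=1$ on $[4,\infty)$. Let $\psi(u):=\chi(\|u\|)u/\|u\|$, with $\psi(0):=0$. Give each variable and each auxiliary scalar $v$ of level $\lambda$ its own coordinates $x_v$, substitute $v=R_\lambda\psi(x_v/S_\lambda)$, and set

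$$
f_0(x):=F+\sum_vS_{\lambda(v)}\,\phi\big(\|x_v\|/S_{\lambda(v)}\big),
$$

where this sum includes the auxiliary scalars. The function $f_0$ is smooth and coercive, and has at most $D^{e+2}$ coordinates.

**Lemma 7 (Realization).** Assume (4.3). Then:

**(a)** $\|\nabla^if_0(x)\|\le\mu^9M_0\rho^{-i}$ for all $x$ and $2\le i\le p+1$;

**(b)** if $\|\nabla f_0(x)\|\le\mu^{-40}$, the coordinates of $x$ that represent $m_{J,B}$ have signs $c_{T-1}$;

**(c)** $f_0(0)-\inf f_0\le\mu^2D^J$.

*Proof.* See Appendix B. ∎

### 5.2 Hiding the tables

At any point, at most one summand of (5.1) has a nonzero value or derivative. The oracle answer depends on the form in that summand only through its derivatives of order at most $q$ at one point. These are $\mathcal O(N^q)$ numbers, and there are $\mathcal O(D/\nu)$ lookups. A query therefore determines at most $DN^q$ linear functionals on the space of tables, such that the answer depends only on their values at the tables.

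**Lemma 8 (Resisting oracle).** For every deterministic method there are admissible addresses, unit vectors $\omega_t$ and tables satisfying (4.3) such that its first $T-1$ queries to $f_0$ all have $\|\nabla f_0\|>\mu^{-40}$.

*Proof.* We may assume that the method repeats forever any query at which it sees a gradient of norm at most $\mu^{-40}$. It then suffices to treat query $T-1$.

Give the space of tables its Euclidean structure, with basis $e_{c,l}$. Let $P_t$ be the orthogonal projection onto the span of the functionals of the first $t$ queries, with $P_0=0$. Define the *exposure* of an address by

$$
\alpha_t(c):=\frac1N\sum_{l=1}^N\|P_te_{c,l}\|^2 .
$$

On receiving query $t\in\{1,\dots,T-1\}$, the oracle proceeds as follows.

1. It chooses the digits $j\ge0$ of $c_t$ for which $t$ begins a new height-$j$ node, in decreasing order of $j$. Among the values not used by earlier siblings, it takes one minimizing the average of $\alpha_t$ over the addresses that share the digits fixed so far.
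2. It draws the password of $c_t$ uniformly among those with $\alpha_t(c_t)\le D^{-16}$.
3. It draws $\omega_{t-1}$ uniformly from $\{\pm N^{-1/2}\}^N$ and sets $Z_{t-1}:=(I-P_{t-1})(e_{c_{t-1}}\otimes\omega_{t-1})$.
4. It answers using the tables $\sum_{t'<t}\sigma_{t'}Z_{t'}$.

At the end it draws $\omega_{T-1}$, forms $Z_{T-1}$, and sets $H:=\sum_t\sigma_tZ_t$ for each table. The functionals of the first $t$ queries annihilate $Z_t$, so all answers agree with the final $f_0$.

We check that step 2 allows at least $W/2$ passwords. Exposures are nondecreasing, and each query raises their sum by at most $DN^{q-1}=WD^{-17}$. Let $u_j$ be the maximum over $t$ of the average of $\alpha_t$ on the $D^jW$ addresses that share with $c_t$ all digits of index at least $j$.

During the $B^j$ steps of one node, this average grows by at most $D^{-17}$. At the start of a node of height $j<J$ it is at most $2u_{j+1}$, since at least $D/2$ digit values are available. Thus $u_J\le D^{-17}$ and $u_j\le2u_{j+1}+D^{-17}$, which give $u_0\le2^{J+1}D^{-17}$. Markov's inequality proves the claim.

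Query $T-1$ is fixed before the password of $c_{T-1}$ is drawn. It therefore has the signs required by Lemma 7(b) with probability at most $2/W$. Appendix C shows that (4.3) holds with probability tending to one. Hence some outcome satisfies (4.3) and defeats the method. ∎

## 6 Oracle complexity

### 6.1 General Lipschitz constants

**Proposition 9 (Geometric constants).** Fix $p,q\ge1$, $K\ge0$ and $\gamma,\delta>0$, and let $n$ be sufficiently large. Let $\epsilon=1$, $1\le\Delta\le n^{K+1}$ and $1\le\varrho\le n^\gamma$. Put

$$
M:=\max\Big\{\varrho^4,\ \varrho^{q+1}\prod_{i=1}^K\max\{1,\varrho/n^i\}\Big\}.
$$

If $L_s\ge M\varrho^{-s-1}$ for $1\le s\le p$, then $\mathcal N_q\ge n^{-\delta}\Delta$.

*Proof.* Since $\mathcal N_q\ge1$, assume $\Delta>n^\delta$. For $e$ chosen below, let $D$ be the largest power of two with $D^{e+2}\le n$. Then $n\le D^{e+3}$ for large $n$. With $d:=\lceil\log_D\varrho\rceil$, we have $\rho\ge\varrho$ and $M_0\le D^CM$.

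Set $b:=\mu^{49}D^C$ and $f(x):=b\mu^{40}f_0(x/b)$, padded with unused coordinates. By Lemma 7, $\|\nabla^{s+1}f\|\le M\varrho^{-s-1}$ for $1\le s\le p$, and the gap of $f$ is at most $D^{J+C_1}$. Here $C_1$ depends only on $p,q,K$, and we enlarge it so that $C_1\ge3(K+1)+18$.

Choose $e\ge\max\{19,(C_1+2)/\delta\}$, and let $J$ be the largest integer with $D^{J+C_1}\le\Delta$. Then $1\le J\le(K+1)e-18$. Both $d$ and $J$ are bounded independently of $n$, so one threshold on $n$ suffices. Lemma 8 gives

$$
\mathcal N_q\ge B^J\ge D^{J-1}\ge D^{-C_1-2}\Delta\ge n^{-\delta}\Delta .\qquad ∎
$$

**Theorem 10 (Order-$q$ oracle complexity).** Fix $q\ge3$, $p\ge1$ and $\gamma,\delta>0$. There is $n_0$ such that the following holds for all $n\ge n_0$. If $\tau_s\ge1$ for every $s$ and $U\le n^\gamma$, then

$$
\boxed{\,n^{-\delta}\,U\ \le\ \mathcal N_q\ \le\ C_p\,U,\,}
$$

where $U$ is given by (1.1) and $C_p$ depends only on $p$.

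*Proof.* The upper bound is Proposition 5. For the lower bound, normalize $\epsilon=1$ and $\Delta=U/2\ge1$, so that $\bar L_s=(\tau_s/\Delta)^s$. Put

$$
K:=\lfloor\log_n\Delta\rfloor\le\gamma,\qquad \ell_s:=n^{-k_s(k_s+1)/2}.
$$

If $s\le\min\{p,q+K\}$, then $n^{k_s}\le U/2$. The second summand in (1.1) is then at least $\Delta$, which means

$$
\bar L_s\ge\ell_s.\tag{6.1}
$$

The piecewise linear extension of $\log\ell_s$ is concave on $[1,q+K]$, and that of $\log\bar L_s$ is convex on the interval where it is finite. By (6.1), an affine function separates them. Hence some $\varrho>0$ satisfies

$$
\ell_s\varrho^s\le\bar L_{s'}\varrho^{s'}\qquad(1\le s\le q+K,\ 1\le s'\le p).\tag{6.2}
$$

The solutions of (6.2) form an interval. The constraints with $s'<s$ bound $\varrho$ from above, and they hold at $\varrho=1$ because $\ell_s\le\ell_{s'}\le\bar L_{s'}$. Those with $s'>s$ bound $\varrho$ from below, and they hold at $\varrho=\Delta^p$ because $\bar L_{s'}\ge\Delta^{-p}$. We may therefore take $1\le\varrho\le n^{p\gamma}$.

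Since $q\ge3$,

$$
M/\varrho=\varrho^q\prod_{i=1}^K\max\{1,\varrho/n^i\}=\max_{q\le s\le q+K}\ell_s\varrho^s .
$$

So (6.2) gives $L_{s'}\ge\bar L_{s'}\ge M\varrho^{-s'-1}$ for every $s'$, and Proposition 9 applies. ∎

### 6.2 Choice of the number of tensors

**Corollary 11 (Unit constants).** Let $L_1=\dots=L_p=\Delta=1$, $p\ge q$ and $\epsilon=n^{-\beta}$, with $\beta>0$ fixed. Put $\beta_k:=kq+k(k-1)/2$, and let $k\le p-q$ be the largest integer with $\beta_k\le\beta$. As $n\to\infty$,

$$
\boxed{\,\mathcal N_q=n^{\frac{k(k+1)}{2(q+k)}+o(1)}\,\epsilon^{-\frac{q+k+1}{q+k}}\,}
$$

in each of the following cases:

- $q\ge3$;
- $q=2$, $p\ge4$ and $\beta\ge9$;
- $q=1$, $p\ge5$ and $\beta\ge15$.

*Proof.* Let $a_i:=(\beta+i(i+1)/2)/(q+i)$. The term $s=q+i$ of (1.1) is $n^i+n^{\beta+a_i}$, and the terms $s<q$ are no smaller than the term $s=q$. The number $a_i$ is a convex combination of $a_{i-1}$ and $i$. Thus $a_i\le a_{i-1}$ exactly when $a_i\ge i$, that is, when $\beta\ge\beta_i$. The stated $k$ therefore minimizes $a_i$. Since $k\le\beta$, we get $n^{\beta+a_k}\le U\le2n^{\beta+a_k}$. Theorem 10 settles the case $q\ge3$.

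In the other two cases $a_k\le\beta/3$, as one sees from $a_2$ for $q=2$ and from $a_4$ for $q=1$. Normalize as in the proof of Theorem 10, so that (6.1) holds. Then $L_s=n^\beta\varrho_1^{-s}$ with $\varrho_1:=n^{-\beta}U/2$, and $1\le\varrho_1^3\le n^\beta$ for large $n$. Take $\varrho:=\min\{\varrho_1,n^{p-q+1}\}$.

If $\varrho=\varrho_1$, the factors of $M$ with $i>p-q$ equal one, and (6.1) gives $M/\varrho\le n^\beta=L_s\varrho^s$. Otherwise $K>p-q$ and $\ell_p\varrho^p=\varrho^{(p+q)/2}\ge\varrho^3$. Then $M/\varrho=\ell_p\varrho^p\le L_p\varrho^p\le L_s\varrho^s$. Propositions 5 and 9 complete the proof. ∎

**Remark 12 (Two missing tensors).** Let $q\ge3$. With unit constants, the two-tensor bound of [10] is optimal up to $n^{o(1)}$ for $2q+1\le\beta\le3q+3$, however many further derivatives are bounded. Below this range, reconstructing fewer tensors is polynomially better. Above it, reconstructing more is polynomially better if $p\ge q+3$. If instead $p=q+2$ and only $L_p$ is finite, Theorem 10 has $U=n^2+n^{3/p}\tau_p$, which contains both dimension factors of [10].

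**Remark 13 (Many bounded derivatives).** With $s=q+k$,

$$
a_k=\frac s2+\frac{\beta+q(q-1)/2}{s}-q+\frac12 .
$$

If $p$ does not restrict $k$, the optimal order grows like $\sqrt{2\beta}$, and $a_k=\sqrt{2\beta}-q+\frac12+o(1)$ as $\beta\to\infty$. Letting first $n$ and then $\beta$ tend to infinity, we obtain for every $q\ge1$

$$
\mathcal N_q=\epsilon^{-1}\,n^{1/2-q+o(1)}\exp\sqrt{2\ln n\,\ln(1/\epsilon)} .
$$

## 7 Conclusions

For oracles of order at least three, a simple strategy is optimal up to $n^{o(1)}$: interpolate the Lipschitz constants, choose the order that minimizes (1.1), and refresh the $j$th missing tensor every $n^j$ steps.

The lower bounds concern deterministic methods and query counts polynomial in $n$. We do not treat randomized methods or remove the factor $n^{o(1)}$. For $q\le2$, formula (1.1) is not optimal for all constants, as [5, 9] show, and our matching bounds are limited to the ranges in Corollary 11.

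## Appendix A. Choice of constants

The constants $C$ in Appendix B do not depend on $C_0$. We take $C_0$ to be an integer so large that $\mu^{1/2}\ge D^{C+15}$ for each of these finitely many constants. The order of choices is therefore $p,q,K$, then $C_0$, then $e$, then $d$ and $J$, and finally the threshold on $D$. Every fixed power of $\nu$ or $h$ is at most $D$ beyond this threshold, and $\Gamma_\lambda$ is bounded by a fixed power of $D$.

## Appendix B. Proof of Lemma 7

**Part (a).** The derivatives of $\psi$ and of $\phi(\|\cdot\|)$ are bounded independently of the dimension. A variable of level $\lambda$ has norm at most $5R_\lambda$. Moreover, $R_\lambda$ is nonincreasing in $\lambda$ and $S_\lambda$ is nondecreasing. Up to powers of $\nu$ and $h$, the chain rule gives the following bounds on $i$th derivatives.

- A barrier of level $\lambda$ contributes $D^\lambda\Gamma_\lambda R_\lambda^4S_\lambda^{-i}=\mu^8M_0S_\lambda^{1-i}/\rho\le\mu^8M_0\rho^{-i}$.
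- A gate penalty or linear term of level $\lambda$ contributes $\mu D^\lambda R_\lambda^4S_\lambda^{-i}\le\mu\rho^{4-i}$.
- A term containing $\phi$ contributes $S_\lambda^{1-i}\le\rho^{1-i}$.
- In a lookup of layer $j$, the radii $R$ of the slot vectors have product at most $M_0/\rho$. By (4.3), the lookup contributes $D^jR_j(M_0/\rho)S_j^{-i}\le M_0\rho^{-i}$.

There are at most $D^2$ terms, which proves (a).

**Part (b).** Put $\epsilon_0:=\mu^{-40}=2^{-10h}$ and $\xi:=\mu^{-3}$, and let $\|\nabla f_0(x)\|\le\epsilon_0$.

*Step 1: the truncations are inactive.* Differentiate along $x_v/\|x_v\|$. If $\|x_v\|\le4S_\lambda$, then $\chi'=1$ and $\phi'\ge0$. Otherwise $\phi'=1>\epsilon_0$ and $\chi'\ge0$. In both cases, for every variable and auxiliary scalar,

$$
\langle v,\partial_vF\rangle\le\epsilon_0D^{\lambda(v)}\|v\|.\tag{B.1}
$$

For a variable $v$ of level $\lambda$, let $Y_v:=\max_{0\le i\le h}|w_i|$. Weighted homogeneity gives

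$$
\langle v,\partial_v\mathcal B_v\rangle+\sum_{i=1}^h2^iw_i\partial_{w_i}\mathcal B_v=\sum_{i=1}^{h+1}2^{i+1}(w_i-w_{i-1}^2)^2\ge4\mathcal B_v .
$$

Combining this with (B.1) and $2^{h+1}\epsilon_0\le1$ yields

$$
4D^\lambda\Gamma_\lambda\mathcal B_v\le D^\lambda Y_v+|\langle v,\partial_v\Psi\rangle|.\tag{B.2}
$$

If $Y_v\ge1$, the residual following the largest $|w_i|$ shows that $\mathcal B_v\ge(Y_v^2-Y_v)^2$.

Call $v$ *large* if $Y_v>2$, and suppose that a large variable exists. Choose one that maximizes

$$
E_v:=D^\lambda\Gamma_\lambda Y_v^4=\mu^8M_0\frac{S_\lambda}{\rho}\Big(\frac{Y_v}{R_\lambda}\Big)^4 .
$$

The left side of (B.2) is at least $E_v$. We bound the right side term by term.

A gate penalty or linear term of level $j$ containing $v$ contributes at most $C\mu D^jY_u^4$, where $u$ is its variable with the largest $Y_u$. This $u$ is large and has level at least $j$. The contribution is thus at most $C\mu^{-7}E_v$.

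A lookup of layer $j$ containing $v$ contributes at most $D^{j+1}\prod_aY_a$, where $a$ runs over the arguments of its multilinear form. Let $t$ be the maximum of $Y_u/R_{\lambda(u)}$ over the large variables of this term. Then

$$
2/R_j\le t\le5,\qquad Y_a\le\max\{2,tR_{\lambda(a)}\},\qquad E_v\ge\mu^8M_0(S_j/\rho)t^4 .
$$

The function $t^{-4}\prod_a\max\{2,tR_{\lambda(a)}\}$ is a maximum of monomials, so it is largest at an endpoint of $[2/R_j,5]$. Consequently

$$
D^j\prod_aY_a\le Ct^4D^j\big(R_j^4+R_jM_0/\rho\big)\le Ct^4M_0S_j/\rho\le C\mu^{-8}E_v .
$$

Also $D^\lambda Y_v\le\mu^{-8}E_v$. The right side of (B.2) is therefore at most $D^C\mu^{-7}E_v<E_v$, a contradiction.

Hence all $Y_v\le2$. Near $x$, we have $v=x_v/D^\lambda$ and the terms containing $\phi$ vanish. It follows that $\|\partial_vF\|\le\epsilon_0D^{\lambda(v)}$ for all variables and auxiliary scalars.

On the region where all norms are at most $2$, $\partial_v\Psi$ has norm and Lipschitz constant at most $\mu D^{\lambda(v)+C}$. The same holds for $\partial_v\widehat G$ without the factor $\mu$. Now (B.2) gives $\mathcal B_v\le\mu^{-6}$, so $\|v\|\le1+\xi$.

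*Step 2: the barriers act as constraints.* Fix $v$, write $\Gamma=\Gamma_{\lambda(v)}$, and put $t_i:=\Gamma(w_{i-1}^2-w_i)$. Then

$$
\partial_v(\Gamma\mathcal B_v)=4t_1v,\qquad t_{h+1}=\Gamma w_h^2\ge0,\qquad |t_i-2w_it_{i+1}|\le\epsilon_0\quad(1\le i\le h).
$$

Backward induction gives $t_i\ge-5^{h-i}\epsilon_0$. Indeed, this follows from the recursion if $w_i\ge0$, while $t_i>0$ if $w_i<0$. In the latter case the recursion also gives $\Gamma|w_i|\le t_i\le5^h\epsilon_0$. In both cases

$$
|w_i|\le w_{i-1}^2+5^h\epsilon_0/\Gamma .
$$

If $\|v\|\le1-\xi$, forward induction gives $|w_i|\le\|v\|^{2^i}+4^i5^h\epsilon_0/\Gamma$. Then $|w_h|\le \exp(-\mu)+20^h\epsilon_0/\Gamma$, so $t_{h+1}\le\epsilon_0$ and $|t_1|\le5^h\epsilon_0$.

We conclude that there is $t_v\ge0$, equal to zero if $\|v\|\le1-\xi$, with

$$
\|\partial_v\Psi+D^{\lambda(v)}t_vv\|\le\xi D^{\lambda(v)} .
$$

In particular $t_v\le\mu D^C$. Project every variable onto its unit ball, which moves it by at most $\xi$. From now on $v$ denotes the projected value, $\mathbf v$ the projected point, and $y$ its inputs. For every $\|v'\|\le1$ we obtain

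$$
\langle\partial_v\Psi(\mathbf v),v'-v\rangle\ge-\xi\mu D^{\lambda(v)+C}\ge-D^{\lambda(v)}/\mu.\tag{B.3}
$$

*Step 3: the gates are nearly exact.* Let $r_g:=\mu\|g-Q_g\|$. Apply (B.3) to $g$ with $v'=Q_g$, and let $g'$ range over the gates that have $g$ as an argument. This gives

$$
2r_g^2\le1+r_g\Big(D^C+2\sum_{g'}r_{g'}\Big),\qquad\text{so}\qquad r_g\le D^C+\sum_{g'}r_{g'} .
$$

At most $\nu D$ directed paths start or end at any variable. Hence $r_g\le D^C$, and therefore $\|\partial_v\Psi(\mathbf v)\|\le D^{\lambda(v)+C}$. Let $\mathbf v^*(y)$ be the point with inputs $y$ and exact gates. Propagating the residuals forward gives $\|\mathbf v-\mathbf v^*(y)\|\le D^C/\mu$.

*Step 4: the gain is stationary.* Let $\dot y$ be a feasible move of one input of layer $j$, and let $\dot{\mathbf v}$ be the derivative of $\mathbf v^*$ along it. This vector is supported on levels at most $j$. The first two derivatives of $\mathbf v^*$ along $\dot y$ are at most $D^C$, because pointer bits are affine in that input and slot vectors have at most $\nu$ factors. Thus

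$$
\big\|\mathbf v^*(y+\mu^{-1/2}\dot y)-\mathbf v-\mu^{-1/2}\dot{\mathbf v}\big\|\le D^C/\mu .
$$

Sum (B.3) over the variables of level at most $j$, with $v'$ taken from $\mathbf v^*(y+\mu^{-1/2}\dot y)$. We obtain

$$
\Psi'(\mathbf v)[\dot{\mathbf v}]\ge-D^{j+C}\mu^{-1/2}.
$$

The derivative of $g-Q_g$ along $\dot{\mathbf v}$ vanishes at $\mathbf v^*(y)$, so it has norm at most $D^C/\mu$ at $\mathbf v$. It is identically zero if $\lambda(g)>j$. The penalties therefore contribute at most $D^{j+C}/\mu$ in absolute value. Likewise, $\widehat G'(\mathbf v)[\dot{\mathbf v}]$ differs from $G'(y)[\dot y]$ by at most $D^{j+C}/\mu$. Hence

$$
G'(y)[\dot y]\le D^{j+C}\mu^{-1/2}\le D^{j-15},
$$

and Lemma 6 proves (b).

**Part (c).** At $x=0$ the barriers vanish, so $f_0(0)\le\mu D^{J+C}$. A global minimizer exists by coercivity, and Step 1 applies to it. There $f_0\ge-\widehat G\ge-D^{J+C}$. ∎

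## Appendix C. The tables of Lemma 8 satisfy (4.3)

We use two estimates. The first is the Rademacher–Menshov bound: for every table $X$,

$$
\sum_{c,l}\max_t\,(P_tX)_{c,l}^2\le\nu^2\|X\|^2,\tag{C.1}
$$

and the same holds for $I-P_t$. To prove it, put $P_t=I$ for $t\ge T$. Each of $P_tX$ and $(I-P_t)X$ is a sum of increments over dyadic intervals, with at most one from each of at most $\nu$ scales. The increments of one scale are orthogonal, and Cauchy–Schwarz gives (C.1).

For the second estimate, note that $\sigma_t$ is known before $\omega_t$ is drawn. If the vectors $b_t$ are also known by then, the inequality $\cosh u\le\exp(u^2/2)$ gives, for every real $a$,

$$
\mathbb E\exp\Big(a\sum_t\sigma_t\langle\omega_t,b_t\rangle-\frac{a^2}{2N}\sum_t\|b_t\|^2\Big)\le1.\tag{C.2}
$$

**Operator norms.** Let $X$ be a tensor product of unit vectors supported on one block. Then

$$
\langle H,X\rangle=\sum_t\sigma_t\langle\omega_t,b_t\rangle,\qquad b_t:=((I-P_t)X)_{c_t}.
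$$

The addresses $c_t$ are distinct, so (C.1) gives $\sum_t\|b_t\|^2\le\nu^2$. By (C.2), $|\langle H,X\rangle|>\nu^2$ has probability at most $2\exp(-N\nu^2/2)$.

The form $H_\iota$ has at most $q+K+1$ arguments. Its norm is at most twice its maximum over a product of nets of radius $1/(2(q+K+1))$, and this product has $\exp(\mathcal O(N))$ elements. A union bound over the nets, blocks and tables proves the second part of (4.3) with probability tending to one.

**Distance from the ideal tables.** Put $\varphi:=D^{-16}$. We have

$$
(H-H^*)_{c,l}=-\sum_t\sigma_t\langle\omega_t,(P_te_{c,l})_{c_t}\rangle .
$$

For a fixed address $c$, define

$$
V_l:=\frac1N\sum_t\|(P_te_{c,l})_{c_t}\|^2,\qquad X_t:=\frac1N\sum_l\|(P_te_{c,l})_{c_t}\|^2 .
$$

Since $P_t$ is symmetric, $X_t\le\alpha_t(c_t)\le\varphi$.

Let $\mathcal C_t$ be the set of addresses that differ from $c_t$ at most in the password. These sets are disjoint. Given the history just before the password of $c_t$ is drawn, the conditional mean $\bar X_t$ of $X_t$ satisfies

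$$
\bar X_t\le\frac2{WN}\sum_l\sum_{c'\in\mathcal C_t}\|(P_te_{c,l})_{c'}\|^2 .
$$

By (C.1), $\sum_t\bar X_t\le2\nu^2/W\le\varphi$. Because $\exp(u)\le1+2u$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_t(X_t-2\bar X_t)/\varphi\big)\le1$. Hence, except with probability $\exp(-\nu^2)$,

$$
\sum_lV_l=\sum_tX_t\le(\nu^2+2)\varphi .
$$

Similarly, for each fixed $a>0$, (C.2) gives $|(H-H^*)_{c,l}|\le aV_l/2+\nu^2/a$ except with probability $2\exp(-\nu^2)$. Require both bounds for all tables, all $c$ and $l$, and all powers of two $a\in[1,\sqrt{N/\varphi}]$. The number of these events is polynomial in $D$, so they all hold with probability tending to one.

Choose $a$ to be the largest power of two not exceeding $(V_l+\varphi/N)^{-1/2}$. Then $|(H-H^*)_{c,l}|\le3\nu^2\sqrt{V_l+\varphi/N}$, and therefore

$$
\|H_c-H_c^*\|^2\le9\nu^4(\nu^2+3)\varphi\le D^{-14}.\qquad ∎
$$
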